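\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Energy Minimization with Eligibility Restrictions: Ratio $O(1.7^{\alpha}/\alpha)$ for Every Fixed Power Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study speed scaling on parallel processors when each task may run only on a given subset of the processors. The tasks have a common release time and deadline and do not migrate, and speed $s$ costs power $s^{\alpha}$. Jin, Zhang, Song, Fan and Liu gave an approximation ratio just below $2^{\alpha}$. The best later ratio, due to Im and Li, is still $\Omega(2^{\alpha}/\sqrt{\alpha})$. For all fixed $\alpha\ge2$ and $\epsilon>0$, we give a deterministic polynomial time algorithm with ratio
\[
(1+\epsilon)\min\Big\{\frac{2^{\alpha}}{\alpha+1},\ \frac{10\cdot1.7^{\alpha}}{\alpha-1}\Big\}.
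\]
For small $\epsilon$ this is below the ratio of Im and Li for every $\alpha>2$, and the gain is exponential in $\alpha$. As in the work of Jin et al., a given speed limit may be exceeded. Our algorithm, however, can start from any schedule and never raises its largest speed. It is a local search, and the degree of its running time is a very large constant depending on $\alpha$ and $\epsilon$.
\end{abstract}

\section{Introduction}
A processor that runs at speed $s$ draws power roughly $s^{\alpha}$, where $\alpha>1$ is a constant and $\alpha=3$ is the familiar cube-root rule [2]. Since this function is convex, a parallel system saves energy by spreading its work evenly and running as slowly as the deadline permits. An even spread may be impossible when tasks need particular hardware or data, so that each task has its own set of eligible processors. With a common deadline, the problem is then to assign the tasks to eligible processors so as to minimize the sum of the $\alpha$-th powers of the loads. Jin et al.\ [1] call it scheduling for energy minimization on restricted parallel processors (SEMRPP).

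The usual approach is to round a fractional assignment. Rounding may add a whole task to a processor and so nearly double its load. This is why a factor close to $2^{\alpha}$ appears in the known guarantees.

\textbf{Previous Work: }Without eligibility restrictions there is an approximation scheme [3]. With them, Azar et al.\ [4] approximated all $l_\alpha$ norms of the loads within a factor $2$, which gives $2^{\alpha}$ for the energy. The main theorem of Jin et al.\ [1, Theorem 2] lowers this to $2^{\alpha-1}(2-p^{-\alpha})$, where $p$ is the size of the largest eligibility set. It also shows that each load exceeds its fractional value by at most one task.

Other bounds follow from work on unrelated machines by Azar and Epstein [5], Kumar et al.\ [6], and Makarychev and Sviridenko [7]. The best published one that we know is due to Im and Li [8, Theorem 1.2]. Their ratio is $R(\alpha)^{1/\alpha}$ for the norm and $R(\alpha)$ for the energy, where
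\begin{equation}\label{eq:IL}
R(\alpha)=\sup_{\substack{0<x\le1\\0\le y\le1}}g(x,y),\quad
g(x,y)=\frac{x(1+(1-x)y)^{\alpha}+(1-x)((1-x)y)^{\alpha}}{x+(1-x)y^{\alpha}}.
\end{equation}
Feng, Hu and Li [9] recently obtained the same ratio from a compact convex program. One has $R(2)=4/3$, and $R(\alpha)^{1/\alpha}\to2$ as $\alpha\to\infty$.

For the makespan, Lenstra et al.\ [10] gave a $2$-approximation and showed that a ratio below $3/2$ is NP-hard to achieve. Under eligibility restrictions, local search bounds the gap of the configuration LP by $33/17$ (Svensson [12]) and by $11/6$ (Jansen and Rohwedder [13]). It gives ratio $11/6+\epsilon$ in quasi-polynomial time [14], and $17/9+\epsilon$ in polynomial time for the two-size case studied by Annamalai [15].

\textbf{Our contribution: }Define $\rho(\alpha)=\min\{\rho_1(\alpha),\rho_2(\alpha)\}$, where
\begin{equation}\label{eq:rho}
\rho_1(\alpha)=\frac{\max\{2^{\alpha},2\alpha\}}{\alpha+1},\qquad
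\rho_2(\alpha)=\frac{10\cdot1.7^{\alpha}}{\alpha-1}.
\end{equation}
For fixed $\alpha>1$ and $\epsilon>0$, we turn any schedule in polynomial time into one whose energy is at most $(1+\epsilon)\rho(\alpha)$ times the optimum, without raising its largest speed (Theorem~\ref{thm:main}). The ratio $\rho(\alpha)$ is below that of [1] for all $\alpha>1$ and $p\ge2$. It is below $R(\alpha)$ for all $\alpha>2$, and it lowers the base of the exponential from $2$ to $1.7$ (Proposition~\ref{prop:compare}). In particular, every fixed $l_\alpha$ norm can be approximated within a factor less than $17/10$. We do not improve on $R(\alpha)$ for $\alpha\le2$. The degree of the running time depends on $\alpha$, so the result says nothing about the makespan.

The algorithm takes a task off a processor and makes room for it by redistributing the tasks of a constant number of other processors. In the analysis, we let the tasks travel from the final schedule to an optimal one, under a capacity that rises slowly. The key step (Lemma~\ref{lem:early}) shows that no task can leave a processor before the capacity has nearly reached the load of that processor.

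Several ingredients come from earlier work. Chains of reassignments, analyzed with weights that discount large tasks, are used in [12--15], where the comparison is with the configuration LP. Enumerating the large tasks and rounding the small ones is the method of [10] for a fixed number of machines. Local search with large constant neighborhoods is classical for set packing [17]. Piecewise linear weights, also with the constant $17/10$, are classical for bin packing [16].

Section 2 fixes the model, and Section 3 collects a rounding lemma and two inequalities. Section 4 presents the algorithm and the structure of its output. Section 5 proves the ratio for tasks of arbitrary size. Section 6 compares it with the earlier ratios, and Section 7 concludes.

\section{Problem and Model}
There are $n$ tasks and $m$ processors. Task $j$ has rational work $w_j>0$ and a nonempty set $\mathcal M_j$ of eligible processors. We write $w(S)=\sum_{j\in S}w_j$, $W=\max_jw_j$ and $x^+=\max\{x,0\}$. All tasks are available at time $0$ and are due at time $C$.

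A \emph{schedule} $\sigma$ assigns each task $j$ to a processor $\sigma(j)\in\mathcal M_j$. The \emph{load} of processor $i$ is $L_i=w(\sigma^{-1}(i))$. Speeds are continuous and, as in [1], there is no static power and no binding lower limit on the speed. By convexity, processor $i$ should run at the constant speed $L_i/C$ [1, Corollary 1]. The energy is then $C^{1-\alpha}\cost(\sigma)$, where
\[
\cost(\sigma)=\sum_{i=1}^mL_i^{\alpha}.
\]
Let $\OPT$ be the least cost of a schedule.

The model of [1] also has a speed limit, $L_i\le s_{max}C$. It is NP-hard to decide whether this limit can be met, and the algorithm of [1] may exceed it. We define $\OPT$ without the limit. This can only lower $\OPT$, so our energy bounds also hold against the optimum with the limit. The largest speed is bounded separately.

\section{Preliminary Lemmas}
We use one known result.

\begin{lemma}[{[10, 11]}]\label{lem:round}
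Let $(x_{ij})$ be a fractional assignment of a set of tasks. In polynomial time one can find an integral assignment that uses only pairs with $x_{ij}>0$ and gives each processor $i$ work at most $\sum_jx_{ij}w_j+\max\{w_j:x_{ij}>0\}$. The maximum of the empty set is taken to be $0$.
\end{lemma}

The next inequality will give the ratio $\rho_1$.

\begin{lemma}\label{lem:power}
Let $\alpha>1$, $L,O\ge0$ and $O\le V\le2O$. Then
\[
(L-O)L^{\alpha-1}-(2O-V)(V^{\alpha-1}-L^{\alpha-1})^+\ \ge\ \frac{\alpha+1}{2\alpha}\big(L^{\alpha}-\rho_1(\alpha)O^{\alpha}\big).
\]
\end{lemma}
\begin{proof}
The case $O=0$ is clear, so scale to $O=1$. If $V<L$, replacing $V$ by $2$ leaves the left side unchanged. We may therefore assume that $V\ge L$ or $V=2$, and in both cases the positive part can be dropped. Write $V=1+t$ with $t\in[0,1]$. After multiplication by $2\alpha$, the claim reads
\[
2\alpha tL^{\alpha-1}-(\alpha-1)L^{\alpha}+2\alpha(1-t)(1+t)^{\alpha-1}\le\max\{2^{\alpha},2\alpha\}.
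\]
By Young's inequality, the first two terms sum to at most $(2t)^{\alpha}$. If $\alpha\ge2$, then $s^{\alpha-1}$ is convex in $s$, and so
\[
2^{\alpha}-(2t)^{\alpha}=2^{\alpha}\alpha\int_t^1s^{\alpha-1}ds\ \ge\ 2\alpha(1-t)(1+t)^{\alpha-1},
\]
as required. If $1<\alpha<2$, then $2^{\alpha}\le2\alpha$, and it suffices to show that $t^{\alpha}+(1-t)(1+t)^{\alpha-1}\le1$. This expression is convex in $\alpha$ and equals $1$ at $\alpha=1$ and at $\alpha=2$. \qed
\end{proof}

For the ratio $\rho_2$ we need a weight function. Let $z$ be the piecewise linear function on $[0,1]$ through the points
\[
(0,0),\quad(0.2,\,0.2),\quad(0.5,\,0.4),\quad(0.7,\,0.6),\quad(1,\,0.6),
\]
extended to $[0,\infty)$ by $z(x+1)=z(x)+0.6$. All its slopes lie in $[0,1]$. Hence $z$ is $1$-Lipschitz, and both $z(x)$ and $x-z(x)$ are nonnegative and nondecreasing. Note that $z(1.7)=1.2$.

\begin{lemma}\label{lem:weight}
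(a) $z(x+y)\le z(x)+z(y)$ for all $x,y\ge0$.

(b) Let $x_1,\dots,x_l$ be positive numbers, $l\ge1$, with sum $s$ and minimum $x$. Let $o\ge s$ and $y\ge0$ satisfy $y+o-s+x\ge1.7$. Then
\[
\sum_{j=1}^lz(x_j)\le z(y)+2(o-1)^+.
\]
\end{lemma}
\begin{proof}
(a) The function $z(x)+z(y)-z(x+y)$ has period $1$ in each variable, so assume $0\le y\le x\le1$. If $x\ge0.7$, then $z(x+y)\le z(1+y)=z(x)+z(y)$. If $y\le0.2$, then $z(x+y)\le z(x)+y=z(x)+z(y)$. Otherwise $x,y\in[0.2,0.7]$. Checking the breakpoints shows that $z(t)\ge(2t+0.2)/3$ on $[0.2,0.7]$ and $z(t)\le(2t+0.4)/3$ on $[0,1.5]$. These two bounds give the claim.

(b) Suppose first that $o\le1$, so that $y\ge0.7+s-x$. If $l=1$, then $z(x_1)\le0.6\le z(y)$. If $l\ge2$, then $x\le0.5$, and the monotonicity of $t-z(t)$ gives
\[
\sum_jz(x_j)\le s-2(x-z(x)).
\]
Since $y+x+(1-s)\ge1.7$, part (a) gives $1.2\le z(y)+z(x)+1-s$. Therefore
\[
\sum_jz(x_j)-z(y)\le3z(x)-2x-0.2.
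\]
The right side equals $x-0.2$ on $[0,0.2]$ and $0$ on $[0.2,0.5]$, so it is not positive.

Now let $o>1$. Divide $o$ and all $x_j$ by $o$. Since $o-s+x\le o$ and $s\le o$, this lowers each of $o-s+x$ and $\sum_jz(x_j)$ by at most $o-1$. The first case thus applies with $y+o-1$ in place of $y$. Finally, $z(y+o-1)\le z(y)+o-1$. \qed
\end{proof}

\section{Stable Schedules}
The algorithm has one parameter, a constant integer $N\ge2$. Put
\[
\gamma=\frac1{3N},\qquad\theta=\frac1{1-3\gamma}=\frac N{N-1},\qquad k=(3N+1)^N,
\]
and note that $\theta^N\ge2$.

\begin{definition}
Let $\sigma$ be a schedule, let $j_0$ be a task, and let $H=L_{\sigma(j_0)}$. Let $X$ be a set of at most $k$ processors, each of load less than $H$. The pair $(j_0,X)$ is \emph{admissible} if $X=\emptyset$ or $w_{j_0}>\gamma H$.

For an admissible pair, put $B=\{j_0\}\cup\sigma^{-1}(X)$. A \emph{relief with margin $\eta$} is a schedule that agrees with $\sigma$ outside $B$, and in which every processor holding a task of $B$ has load at most $(1-\eta)H$. The schedule $\sigma$ is \emph{stable} if no admissible pair has a relief with margin $2\gamma$.
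\end{definition}

A relief may spread the tasks of $B$ over any number of processors. Even so, we can search for one at the price of half the margin.

\begin{lemma}\label{lem:search}
For fixed $N$ and a given admissible pair, one can in polynomial time either find a relief with margin $\gamma$ or conclude that there is none with margin $2\gamma$.
\end{lemma}
\begin{proof}
Call a task of $B$ large if its work exceeds $\gamma H$, and small otherwise. Since $w(B)\le(k+1)H$, at most $(k+1)/\gamma$ tasks are large. We try each of their at most $m^{(k+1)/\gamma}$ eligible placements.

For a given placement, let $b_i$ be the work on processor $i$ from the large tasks and the tasks outside $B$. Discard the placement if $b_i>(1-2\gamma)H$ for some $i$ that holds a large task. Otherwise, solve a linear program for a fractional assignment of the small tasks to eligible processors, with work at most $((1-2\gamma)H-b_i)^+$ on each $i$.

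If there is a relief with margin $2\gamma$, one of these programs is feasible. If a program is feasible, we round its solution by Lemma~\ref{lem:round}. Every processor holding a task of $B$ then has load at most $(1-2\gamma)H+\gamma H$. \qed
\end{proof}

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{an instance, a schedule $\sigma_0$, and $N$}
\Output{a schedule $\sigma$}
1: For every task with $w_j<\gamma W/n$, replace $\mathcal M_j$ by $\{\sigma_0(j)\}$. Set $\sigma=\sigma_0$\;
2: Apply Lemma~\ref{lem:search} to every admissible pair of $\sigma$\;
3: If a relief with margin $\gamma$ is found, replace $\sigma$ by it and go to 2. Otherwise return $\sigma$.
\caption{Relief\_Algo}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For fixed $N$, Relief\_Algo runs in polynomial time. Its output is stable in the instance produced by step 1, and the largest load of the output is at most that of $\sigma_0$.
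\end{theorem}
\begin{proof}
Stability follows from Lemma~\ref{lem:search}. Any load that rises in a relief ends below $H$, so the largest load never rises. There are at most $n(m+1)^k$ admissible pairs. It remains to bound the number of reliefs.

Choose a constant integer $q\ge2$ with $q(1-\gamma)^{q-1}(k+1)/\gamma\le1/2$, and let $\Phi=\sum_iL_i^q\le(nW)^q$. Consider one relief. Since $\sigma(j_0)\notin X$, the task $j_0$ must change its processor, for otherwise that processor would keep load at least $H$. Hence $w_{j_0}\ge\gamma W/n$. Admissibility gives $w(B)\le(k+1)w_{j_0}/\gamma$.

Removing the tasks of $B$ lowers $\Phi$ by at least $H^q-(H-w_{j_0})^q\ge w_{j_0}H^{q-1}$. Putting them in their new places raises $\Phi$ by at most
\[
q\big((1-\gamma)H\big)^{q-1}w(B)\le\tfrac12w_{j_0}H^{q-1}.
\]
So $\Phi$ falls by at least $\frac12(\gamma W/n)^q$, and there are at most $2(n^2/\gamma)^q$ reliefs. \qed
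\end{proof}

For the rest of this section, let $\sigma$ be a stable schedule with loads $L_i$, and let $\tau$ be any schedule of the same instance, with loads $O_i$. Let $\mathcal D=\{j:\sigma(j)\ne\tau(j)\}$. We transform $\sigma$ into $\tau$ by the following process, which is used only in the analysis.

Choose $0<U_0<\min_jw_j$ and put $U_r=\theta^rU_0$. Initially every task $j$ is on $\sigma(j)$, and the tasks of $\mathcal D$ are \emph{waiting}. In round $r=0,1,2,\dots$, each processor $i$ \emph{accepts} an inclusion-maximal set of waiting tasks with $\tau(j)=i$, subject to
\begin{equation}\label{eq:accept}
(\text{load of $i$ at the start of round $r$})+(\text{work accepted in round $r$})\le U_r.
\end{equation}
It accepts nothing if its load already exceeds $U_r$. At the end of the round, each accepted task $j$ moves to $\tau(j)$ and stays there.

Let $r(j)$ be the round in which $j\in\mathcal D$ moves. Nothing moves in round $0$. Processor $i$ accepts all tasks waiting for it as soon as $U_r\ge L_i+O_i$. Hence
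\begin{equation}\label{eq:late}
r(j)\ge1\qquad\text{and}\qquad U_{r(j)-1}<L_{\tau(j)}+O_{\tau(j)}.
\end{equation}

\begin{lemma}\label{lem:early}
Every $j\in\mathcal D$ satisfies $L_{\sigma(j)}\le U_{r(j)+1}$.
\end{lemma}
\begin{proof}
Suppose not, and take a violating task $j_0$ for which $r_0=r(j_0)$ is smallest. Put $H=L_{\sigma(j_0)}$ and $U=U_{r_0}$. Then $H>\theta U$, that is,
\begin{equation}\label{eq:margin}
U+\gamma H<(1-2\gamma)H.
\end{equation}
We first observe that
\begin{equation}\label{eq:low}
\text{if $i$ accepts a task in a round $r\le r_0$, then $L_i\le U_r$.}
\end{equation}
If no task left $i$ before round $r$, this follows from (\ref{eq:accept}). If a task left $i$ in a round $r'<r$, the choice of $j_0$ gives $L_i\le U_{r'+1}\le U_r$.

We now extract a relief from the last $N$ rounds up to $r_0$. Start with $S=\{j_0\}$ and $X=\emptyset$, and write
\[
a_i(r)=w(\{j\in S:\tau(j)=i,\ r(j)\ge r\}).
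\]
Perform stages $r=r_0,r_0-1,\dots,r_0-N+1$, in this order. In stage $r$, every processor $i\notin X$ with $a_i(r)>\gamma H$ joins $X$, and all tasks that leave it before round $r$ join $S$. These tasks do not affect any value $a_{i'}(r')$ with $r'\ge r$. So the values tested in each stage are those of the final set $S$. All tasks of $S$ have $r(j)\le r_0$, and so $a_i(r_0+1)=0$.

Let $\sigma'$ agree with $\tau$ on $S$ and with $\sigma$ elsewhere. We bound its loads.

\emph{Processors in $X$.} Suppose that $i$ joins $X$ in stage $r$. Then $a_i(r+1)\le\gamma H<a_i(r)$, so $i$ accepts a task in round $r$. By (\ref{eq:low}), $L_i\le U<H$. All tasks that leave $i$ before round $r$ are in $S$. Thus each task on $i$ under $\sigma'$ is counted either on the left of (\ref{eq:accept}) or in $a_i(r+1)$. The new load is at most $U_r+\gamma H\le U+\gamma H$.

\emph{Other processors that receive a task of $S$.} Such a processor $i$ has $a_i(r_0-N+1)\le\gamma H$, and $L_i\le U$ by (\ref{eq:low}). If it accepts no task of $S$ in a round $r\le r_0-N$, its new load is at most $U+\gamma H$. Otherwise let $r$ be the last such round. Then $L_i\le U_r$ by (\ref{eq:low}), and the total work that $i$ accepts in rounds up to $r$ is at most $U_r$ by (\ref{eq:accept}). Since $\theta^N\ge2$, the new load is at most $2U_r+\gamma H\le U+\gamma H$.

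\emph{Admissibility.} At all times $S\subseteq\{j_0\}\cup\sigma^{-1}(X)$, so $w(S)\le(1+|X|)H$. Hence one stage adds at most $(1+|X|)/\gamma$ processors, and multiplies $1+|X|$ by at most $3N+1$. After $N$ stages, $|X|\le k$. If $w_{j_0}\le\gamma H$, no processor ever joins $X$.

So $(j_0,X)$ is admissible. Under $\sigma'$, every task of $\{j_0\}\cup\sigma^{-1}(X)$ is on a processor of one of the two kinds above. By (\ref{eq:margin}), $\sigma'$ is a relief with margin $2\gamma$. This contradicts stability. \qed
\end{proof}

Give each $j\in\mathcal D$ the label $v_j=U_{r(j)-1}$. For $u>0$, define the incoming and the outgoing tasks of processor $i$ at level $u$ by
\[
I_i(u)=\{j\in\mathcal D:\tau(j)=i,\ v_j\ge u\},\qquad
E_i(u)=\{j\in\mathcal D:\sigma(j)=i,\ \theta^2v_j\ge u\}.
\]
Both sets shrink as $u$ grows.

\begin{lemma}\label{lem:levels}
(a) If $u\le L_i$, then $E_i(u)=\mathcal D\cap\sigma^{-1}(i)$.

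(b) Every $j\in I_i(u)$ satisfies $w(E_i(u))+O_i-w(I_i(u))+w_j>u$.
\end{lemma}
\begin{proof}
Part (a) is Lemma~\ref{lem:early}, because $\theta^2v_j=U_{r(j)+1}$.

For (b), let $r\ge0$ be smallest with $U_r\ge u$. Then $I_i(u)$ is exactly the set of tasks still waiting for $i$ after round $r$. So the left side of (\ref{eq:accept}) equals $O_i-w(I_i(u))$ plus the work of the tasks that leave $i$ in round $r$ or later. The latter tasks lie in $E_i(u)$. Since $j$ was not accepted, adding $w_j$ to this left side gives more than $U_r\ge u$. \qed
\end{proof}

\section{General Tasks}
We keep $\sigma$, $\tau$ and the labels from Section 4, and compare the two costs. Suppose that at each level $u>0$, task $j$ has a weight $z_u(j)\in[0,w_j]$ that is continuous in $u$. Write $z_u(S)=\sum_{j\in S}z_u(j)$, and put
\[
h_i(u)=z_u(E_i(u))-z_u(I_i(u)),\qquad
\Delta_i=\int_0^{\infty}h_i(u)\,(\alpha-1)u^{\alpha-2}\,du.
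\]
Each task of $\mathcal D$ leaves one processor and enters another. This makes the $\Delta_i$ nearly cancel.

\begin{lemma}\label{lem:sum}
For any such weights, $\sum_i\Delta_i\le\delta\,(\cost(\sigma)+\cost(\tau))$, where $\delta=2^{\alpha-1}(\theta^{2\alpha-2}-1)$.
\end{lemma}
\begin{proof}
A task $j\in\mathcal D$ contributes $z_u(j)$ to $\sum_ih_i(u)$ if $v_j<u\le\theta^2v_j$, and zero otherwise. Using (\ref{eq:late}), we get
\[
\sum_i\Delta_i\le(\theta^{2\alpha-2}-1)\sum_{j\in\mathcal D}w_jv_j^{\alpha-1}
\le(\theta^{2\alpha-2}-1)\sum_iO_i(L_i+O_i)^{\alpha-1}.
\]
Finally, $O_i(L_i+O_i)^{\alpha-1}\le(L_i+O_i)^{\alpha}\le2^{\alpha-1}(L_i^{\alpha}+O_i^{\alpha})$. \qed
\end{proof}

Next we bound each $\Delta_i$ from below, for two choices of weights. In both proofs we fix a processor $i$ and drop its index.

\begin{lemma}\label{lem:first}
If $z_u(j)=w_j$, then $\Delta_i\ge\frac{\alpha+1}{2\alpha}\big(L_i^{\alpha}-\rho_1(\alpha)O_i^{\alpha}\big)$.
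\end{lemma}
\begin{proof}
Let $F$ be the set of tasks that both schedules put on this processor. For $u\le L$, Lemma~\ref{lem:levels}(a) gives $w(E(u))=L-w(F)$, while $w(I(u))\le O-w(F)$. Hence
\[
h(u)\ge L-O\qquad\text{for }u\le L.
\]
Let $v$ be the largest label of a task of $\mathcal D$ that enters this processor, or $0$ if there is none. For $u>v$, the set $I(u)$ is empty, so $h(u)\ge0$. For $u\le v$, Lemma~\ref{lem:levels}(b) at level $v$ gives $w(E(u))\ge w(E(v))\ge(v-O)^+$. So in this range $h(u)\ge\max\{v,O\}-2O$.

Put $V=\min\{2O,\max\{v,O\}\}$. The last two bounds show that $h(u)\ge V-2O$ for all $u$. They also show that $h(u)\ge0$ for $u>V$, because either $V\ge v$ or $V=2O$. Integrating,
\[
\Delta\ge(L-O)L^{\alpha-1}-(2O-V)(V^{\alpha-1}-L^{\alpha-1})^+,
\]
and Lemma~\ref{lem:power} applies. \qed
\end{proof}

\begin{lemma}\label{lem:second}
If $z_u(j)=T\,z(w_j/T)$ with $T=u/1.7$, then
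\[
\Delta_i\ge\frac{2(\alpha-1)}{17\alpha}\big(L_i^{\alpha}-\rho_2(\alpha)O_i^{\alpha}\big).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:weight}(a), $z_u(S)\ge Tz(w(S)/T)$ for every set $S$ of tasks. We claim that
\[
h(u)\ge-2(O-T)^+\qquad\text{for all }u.
\]
This is clear if $I(u)$ is empty. Otherwise, apply Lemma~\ref{lem:weight}(b) to the numbers $w_j/T$ for $j\in I(u)$, with $o=O/T$ and $y=w(E(u))/T$. Its hypothesis is Lemma~\ref{lem:levels}(b) for the smallest task of $I(u)$.

Now let $u\le L$, and let $F$ be as in the previous proof. By Lemma~\ref{lem:levels}(a), $z_u(E(u))+z_u(F)\ge Tz(L/T)\ge Tz(1.7)=1.2\,T$. Also $z_u(I(u))+z_u(F)\le O$. Hence
\[
h(u)\ge1.2\,T-O\ge0.2\,T-2(O-T)^+\qquad\text{for }u\le L.
\]
Integrating the two bounds gives
\begin{align*}
\Delta&\ge\int_0^L\frac{0.2\,u}{1.7}(\alpha-1)u^{\alpha-2}du-2\int_0^{1.7O}\Big(O-\frac u{1.7}\Big)(\alpha-1)u^{\alpha-2}du\\
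&=\frac{2(\alpha-1)}{17\alpha}L^{\alpha}-\frac{2\cdot1.7^{\alpha-1}}{\alpha}O^{\alpha},
\end{align*}
which is the stated bound. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\alpha>1$ and $\epsilon>0$, and let $\rho(\alpha)$ be the smaller of the two values in (\ref{eq:rho}). There is a constant $N$ such that, for every instance and every schedule $\sigma_0$, Relief\_Algo returns in polynomial time a schedule $\sigma$ with the following properties.

(i) $\cost(\sigma)\le(1+\epsilon)\rho(\alpha)\,\OPT$.

(ii) The largest speed in $\sigma$ is at most the largest speed in $\sigma_0$.
\end{theorem}
\begin{proof}
The running time and (ii) follow from Theorem~\ref{thm:alg}.

For (i), take an optimal schedule and move each task restricted in step 1 to its processor under $\sigma_0$. The result $\tau$ is a schedule of the modified instance. The moved tasks have total work at most $\gamma W\le\gamma\,\OPT^{1/\alpha}$. By the triangle inequality for the $l_\alpha$ norm, $\cost(\tau)\le(1+\gamma)^{\alpha}\OPT$.

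The output $\sigma$ is stable in the modified instance. Let $\lambda=\frac{17\alpha}{2(\alpha-1)}$, and note that $\lambda\ge\frac{2\alpha}{\alpha+1}$. Sum Lemma~\ref{lem:first} over all processors if $\rho=\rho_1$, and Lemma~\ref{lem:second} otherwise. With Lemma~\ref{lem:sum}, this yields
\[
\cost(\sigma)-\rho(\alpha)\cost(\tau)\le\lambda\delta\,(\cost(\sigma)+\cost(\tau)).
\]
As $N\to\infty$, both $\gamma$ and $\delta$ tend to $0$. Once $\lambda\delta<1$, we have
\[
\cost(\sigma)\le\frac{\rho(\alpha)+\lambda\delta}{1-\lambda\delta}\,(1+\gamma)^{\alpha}\,\OPT.
\]
This proves (i) for an $N$ that depends only on $\alpha$ and $\epsilon$. \qed
\end{proof}

We turn to the speed limit. By (ii), the output obeys $s_{max}$ whenever $\sigma_0$ does. Starting from the schedule of [1], we therefore meet the limit in every case in which that algorithm meets it. In general, the excess is at most one task, although we do not keep the processor-by-processor bound of [1, Theorem 2(ii)].

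\begin{corollary}
Fix $\alpha>1$ and $\epsilon>0$. If some schedule obeys the speed limit, one can find in polynomial time a schedule of cost at most $(1+\epsilon)\rho(\alpha)\OPT$ whose loads are all at most $s_{max}C+W$.
\end{corollary}
\begin{proof}
Find a fractional assignment with loads at most $s_{max}C$, and round it by Lemma~\ref{lem:round} to obtain $\sigma_0$. Then apply Theorem~\ref{thm:main}. \qed
\end{proof}

\begin{corollary}
For every fixed $\alpha>1$, the minimum $l_\alpha$ norm of the loads under eligibility restrictions can be approximated in polynomial time within a factor less than $17/10$.
\end{corollary}
\begin{proof}
It suffices to show that $\rho(\alpha)<1.7^{\alpha}$. For $\alpha\le2$ we have $\rho_1(\alpha)\le4/3$. For $2\le\alpha\le11$ we need $(20/17)^{\alpha}<\alpha+1$. This holds at both endpoints, and so throughout by convexity. For $\alpha>11$ we have $\rho_2(\alpha)<1.7^{\alpha}$. \qed
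\end{proof}

\section{Numerical Results}
This section compares proven guarantees. We have run no experiments. If $p=1$, there is only one schedule. If $p\ge2$, the ratio of [1] is at least $2^{\alpha}-\frac12$, which exceeds $\rho_1(\alpha)$ for all $\alpha>1$. The comparison with (\ref{eq:IL}) needs more care near $\alpha=2$, where $R(2)=\rho(2)=4/3$.

\begin{proposition}\label{prop:compare}
(a) $R(\alpha)\ge2^{\alpha-1}/\sqrt{e\alpha}$ for all $\alpha>1$.

(b) $R(\alpha)>2^{\alpha}/(\alpha+1)\ge\rho(\alpha)$ for all $\alpha>2$.
\end{proposition}
\begin{proof}
(a) Take $x=1/\alpha$ and $y=x^{1/(\alpha-1)}$, so that $y^{\alpha}=xy$. Drop the second term in the numerator of $g$, and use $1+t\ge2\sqrt t$. This gives
\[
g(x,y)\ge(1+(1-x)y)^{\alpha-1}\ge2^{\alpha-1}\sqrt{x(1-x)^{\alpha-1}}\ge2^{\alpha-1}/\sqrt{e\alpha}.
\]

(b) Substitution gives $g\big(\frac1{\alpha+1},\frac{\alpha+1}{\alpha+4}\big)=\frac{2^{\alpha}}{\alpha+1}\cdot\frac{\alpha+1+f_3}{f_1+f_2}$, where
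\[
f_1=\Big(\frac{\alpha+4}{\alpha+2}\Big)^{\alpha},\quad
f_2=\alpha\Big(\frac{\alpha+1}{\alpha+2}\Big)^{\alpha},\quad
f_3=\alpha(\alpha+1)\Big(\frac{\alpha}{2\alpha+4}\Big)^{\alpha}.
\]
The function $G=\alpha+1+f_3-f_1-f_2$ vanishes at $\alpha=2$. We show that $G'>0$ on $[2,\infty)$. The logarithms below are bounded by the midpoint and trapezoid rules for $\int dt/t$.

Let $D_1=(\alpha+2)(\alpha+4)$ and $a=(\ln f_1)'=\ln\frac{\alpha+4}{\alpha+2}-\frac{2\alpha}{D_1}$. Then $0\le a\le6/D_1$ and $a'=-(12\alpha+32)/D_1^2$. So $f_1''=(a^2+a')f_1<0$.

Let $D_2=(\alpha+1)(\alpha+2)$ and $b=\ln\frac{\alpha+2}{\alpha+1}-\frac{\alpha}{D_2}$. Then
\[
\frac{3\alpha+4}{(2\alpha+3)D_2}\le b\le\frac3{2D_2},\qquad b'=-\frac{3\alpha+4}{D_2^2}.
\]
The sign of $f_2''$ is that of $\alpha(b^2-b')-2b$. This is negative, because $\alpha(3\alpha+\frac{25}4)(\alpha+\frac32)<(3\alpha+4)D_2$, as a comparison of coefficients shows.

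Let $c=-(\ln f_3)'=\ln\frac{2\alpha+4}{\alpha}-\frac1\alpha-\frac1{\alpha+1}-\frac2{\alpha+2}$. Then
\[
c'=\Big(\frac1\alpha-\frac1{\alpha+2}\Big)^2+\frac1{(\alpha+1)^2}+\frac1{(\alpha+2)^2}>0.
\]
So $c$ increases from $c(2)>0$ to $c(\infty)=\ln2$, and $f_3$ decreases.

On an interval $[s,t]$ we therefore have $G'\ge1-f_1'(s)-f_2'(s)-f_3(s)c(t)$. The following values show that this bound is positive on five intervals that cover $[2,\infty)$.
\[
\begin{array}{l|ccccc}
[s,t]&\ [2,2.18]\ &\ [2.18,2.5]\ &\ [2.5,3]\ &\ [3,5]\ &\ [5,\infty)\\\hline
1-f_1'(s)-f_2'(s)\ge{}&0.036&0.059&0.096&0.147&0.290\\
f_3(s)\le{}&0.375&0.371&0.356&0.324&0.175\\
c(t)\le{}&0.093&0.151&0.221&0.378&0.694
\end{array}
\]
Hence $G>0$ for all $\alpha>2$. \qed
\end{proof}

Table 1 lists some values. Its lower bounds on $R(\alpha)$ come from the two points used in the proof. The gain is about one percent under the cube-root rule, and it grows quickly with $\alpha$.

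\begin{table}
\centering
\caption{Approximation ratios for the energy, without the factor $1+\epsilon$.}
\begin{tabular}{c|c|c|c}
\ $\alpha$\ \ &\ Jin et al.\ [1], $p=2$\ \ &\ Im and Li [8]\ \ &\ $\rho(\alpha)$\\\hline
2&$3.5$&$4/3$&$4/3$\\
3&$7.5$&$>2.02$&$2$\\
4&$15.5$&$>3.29$&$3.2$\\
5&$31.5$&$>5.65$&$<5.34$\\
10&$1023.5$&$>116$&$<93.1$\\
20&$>10^6$&$>7.9\cdot10^4$&$<2.2\cdot10^4$\\
50&$>10^{15}$&$>5\cdot10^{13}$&$<7\cdot10^{10}$
\end{tabular}
\end{table}

\section{Conclusion}
For every fixed $\alpha\ge2$, local search approximates the minimum energy on restricted parallel processors within $(1+\epsilon)\min\{2^{\alpha}/(\alpha+1),\,10\cdot1.7^{\alpha}/(\alpha-1)\}$ in polynomial time, and it never raises the largest speed of its starting schedule. The base $2$ of the earlier guarantees is therefore not inherent in the problem.

The algorithm is not practical as analyzed: our bound on the degree of its running time is doubly exponential in $\alpha$. We leave open whether the same ratio can be reached with a degree independent of $\alpha$, and whether the base $1.7$ can be lowered.

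\end{document}
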